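# Nonstationary Limits of the Sheng-Zou Method for Square Nonzero Residual Problems in Three or More Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the factorized BFGS-like method of Sheng and Zou near a minimizer with nonzero residual and positive definite Hessian. The superlinear convergence theorem of Ogasawara and Yabe (2003) is stated for $m\ge n$ residuals in $n$ variables, but its hypotheses cannot be met when $m=n$. We show that a line search does not close this gap when $n\ge3$. For every square problem whose second derivative satisfies a generic condition, the method converges to a nonstationary point from an open set of initial points and matrices. The initial points come arbitrarily close to the minimizer, and the failure occurs for every local descent search satisfying the strong curvature condition with a fixed parameter below $1/2$. With the usual zero initial correction and sufficiently accurate searches, it occurs on an open set of quadratic systems with strongly convex objective, from all but a prescribed small fraction of nearby starting points. Consequently, for exact searches and $m\ge n\ge3$, the tolerance on the relative error of the initial Hessian approximation can be any number below $1$ and no number above $1$.

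**Keywords:** Nonlinear least squares problems, Sheng-Zou method, factorized structured quasi-Newton updates, line search, convergence to nonstationary points

## 1. Introduction

The problem treated in this paper is

$$\text{minimize } f(x)\equiv\tfrac12\|r(x)\|^2,\qquad x\in\mathbf R^n, \tag{1.1}$$

where $r=(r^{(1)},\dots,r^{(m)})^\top$ is smooth and $m\ge n$. In terms of the Jacobian matrix $J$ of $r$, the first two derivatives of $f$ are

$$g=J^\top r,\qquad G=J^\top J+\sum_{i=1}^m r^{(i)}\nabla^2r^{(i)}.$$

Structured quasi-Newton methods compute $J^\top J$ and estimate the remaining sum; see Dennis, Martínez and Tapia [4]. To obtain descent directions, Yabe and Takahashi [17] kept the estimate of $G$ in the form $B_k=(J_k+W_k)^\top(J_k+W_k)$. Sheng and Zou [14] used the same form and also required $W_k^\top r_k=0$. The quasi-Newton direction then solves

$$\text{minimize } \|r_k+(J_k+W_k)d\|,\qquad d\in\mathbf R^n. \tag{1.2}$$

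Yabe [16] embedded their BFGS-like update in a Broyden-like family.

Ogasawara and Yabe [10] analyzed this family with unit steps, at a minimizer $x_*$ where $r(x_*)\ne0$ and $G_*=G(x_*)$ is positive definite. They proved that there are $\varepsilon,\delta>0$ for which

$$\|x_0-x_*\|<\varepsilon,\qquad \|G_*^{-1/2}(B_0-G_*)G_*^{-1/2}\|_F<\delta,\qquad W_0^\top r_0=0 \tag{1.3}$$

imply q-superlinear convergence. Their proof takes $\delta\le1/21$.

We examine the *square* case $m=n$, which their statement includes. It arises whenever the sum of squares of a system of equations has a local minimizer that is not a root. The Freudenstein-Roth problem and the Chebyquad problem with $m=n=8$ are standard examples [9]. A rank argument shows that in this case (1.3) has no solution for $\delta<1$ and small $\varepsilon$, and that unit steps cannot converge to $x_*$. One would expect a line search to repair this, since the ordinary BFGS method with Wolfe searches converges on smooth strongly convex functions from any positive definite initial matrix (Powell [12]).

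Our purpose is to prove that it does not. The main results concern the original update of Sheng and Zou, which is the only member of the family in [10] whose formula makes sense for $m=n$.

1. Let $m=n\ge3$. Under an open and dense condition on the second derivative of $r$ at $x_*$, the method converges to a nonstationary point from an open set of pairs $(x_0,W_0)$, with $W_0$ bounded and $x_0$ arbitrarily close to $x_*$. This holds for all stepsizes that satisfy (2.3) below with a fixed $\beta<1/2$ (Theorem 1).
2. Let $m=n\ge3$ and $0<\omega<1$. There is an open set of quadratic maps $r$ with strongly convex $f$ on which the same failure occurs with $W_0=0$ and exact or sufficiently accurate searches, from at least the fraction $1-\omega$ of nearby starting points (Theorem 2).
3. For exact searches and $m\ge n\ge3$, the local convergence theorem holds with every $\delta<1$ in (1.3) and with no $\delta>1$ (Corollary 1).

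The cause is as follows. For $m=n$, the search direction spans the null space of a projection of $J_k+W_k$. To leading order, this matrix is updated by the second derivative of $r$ along the last step, and the gradient supplies only a sign. The directions can therefore lock onto two conjugate vectors, after which the method essentially minimizes over a plane.

Earlier examples of failure are of a different kind. Powell [11] and Byrd, Marazzi and Nocedal [2] showed that Newton's method for equations with a line search can stall at nonstationary points where $J$ is singular. Dai [3] and Mascarenhas [8] constructed nonconvergent BFGS sequences on nonconvex functions, and [8] also treats the Gauss-Newton method. Liu, Wang, Wen, Yuan and Zhang [6] recently made the DFP method fail on a specially built strongly convex function with Hölder continuous Hessian, using selected strong Wolfe steps. We share with these constructions the idea of a nearly periodic pattern of directions. In our setting the pattern is attracting, exists for generic problems, and occurs in every neighborhood of a nondegenerate minimizer. Conditions of the type $W_k^\top r_k=0$ also appear in adjoint Broyden methods, whose local theory [13] concerns regular roots. We know of no previous convergence analysis of the Sheng-Zou method for square problems with nonzero residual.

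Section 2 fixes the assumptions. Section 3 states the method and two elementary obstructions. Section 4 contains a result on quadratic maps. The main theorems are proved in Section 5, and Section 6 gives the matching positive results.

## 2. Notation and Assumptions

The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\|A\|_*=\|G_*^{-1/2}AG_*^{-1/2}\|_F$. For a homogeneous quadratic map $q$ we put $\|q\|=\max_{\|u\|=1}\|q(u)\|$. The orthogonal projection onto a subspace $X$ is $\Pi_X$. Subscripts $k$ and $*$ indicate evaluation at $x_k$ and $x_*$.

The following conditions are in force throughout.

**(A1)** The map $r$ is three times continuously differentiable near $x_*$.

**(A2)** $g_*=0$ and $G_*$ is positive definite.

**(A3)** $r_*\neq0$.

Where $r(x)\ne0$, define

$$P(x)=I-\frac{r(x)r(x)^\top}{\|r(x)\|^2},\qquad q_x(u)=P(x)\,r''(x)[u,u], \tag{2.1}$$

where $r''(x)[u,u]$ has components $u^\top\nabla^2r^{(i)}(x)u$. We call $q_*=q_{x_*}$ the *curvature map* of the problem.

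The method below is invariant under invertible affine changes of $x$ and orthogonal transformations of $r$. We can therefore *normalize* a problem so that $x_*=0$, $G_*=I$, and $r_*$ is a positive multiple of the last coordinate vector $\hat r$. Then $q_*$ takes values in $Y=\hat r^\perp$. Problems are assumed normalized, except in Proposition 2, Example 1 and the statements of Theorem 2 and Corollary 1.

Let $\mathcal D$ be a closed ball about $0$ on which (A1) holds, $r\neq0$ and $\frac12I\preceq G\preceq2I$. On $\mathcal D$,

$$\tfrac14\|x\|^2\le f(x)-f_*\le\|x\|^2,\qquad \tfrac12\|x\|\le\|g(x)\|\le2\|x\|. \tag{2.2}$$

For $\beta\in[0,1)$, a stepsize $\alpha_k>0$ along a descent direction $d_k$ is called *$\beta$-admissible* if

$$f(x_k+\alpha d_k)\le f(x_k)\ \ (0\le\alpha\le\alpha_k),\qquad |g(x_k+\alpha_kd_k)^\top d_k|\le\beta|g_k^\top d_k|. \tag{2.3}$$

The first condition prevents a jump to another component of the level set. If $f$ is convex along the step, every strong Wolfe stepsize with curvature parameter $\beta$ is $\beta$-admissible. An *exact* search means $\beta=0$.

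Constants in $O_r(\cdot)$ may depend on the problem and on $\beta$, but not on $k$, the initial data or the choice of admissible stepsizes.

## 3. The Sheng-Zou Method for Square Problems

The following algorithm is the member $\phi=0$ of the family in [10, (3.26)], with the Dennis-Biggs vector [10, (3.13)] and a stepsize.

**Sheng-Zou (SZ) Method.**

*Step 0.* Choose $x_0$ and $W_0\in\mathbf R^{m\times n}$ with $W_0^\top r_0=0$. The usual choice is $W_0=0$. Put $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise put $N_k=J_k+W_k$ and solve (1.2) for $d_k$.

*Step 2.* Choose $\alpha_k>0$ and put $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$.

*Step 3.* Compute

$$\begin{aligned}
\bar M_k&=P_{k+1}(J_{k+1}+W_k),\qquad v_k=\bar M_ks_k/\|\bar M_ks_k\|,\\
y_k&=J_{k+1}^\top P_{k+1}J_{k+1}s_k+(J_{k+1}-J_k)^\top r_{k+1},\\
W_{k+1}&=P_{k+1}W_k+v_k\Big(y_k/\sqrt{s_k^\top y_k}-\bar M_k^\top v_k\Big)^{\!\top}.
\end{aligned}$$

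Increase $k$ by one and go to Step 1.

We say that iteration $k$ is *defined* if $g_k\ne0$, $N_k$ has full column rank, $r_{k+1}\ne0$, $s_k^\top y_k>0$ and $\bar M_ks_k\ne0$. The update preserves $W_k^\top r_k=0$. With $M_k=P_kN_k$, we therefore have

$$N_k=M_k+\frac{r_kg_k^\top}{\|r_k\|^2},\qquad B_k=M_k^\top M_k+\frac{g_kg_k^\top}{\|r_k\|^2},\qquad B_kd_k=-g_k, \tag{3.1}$$

$$M_{k+1}=C_k+\frac{v_ky_k^\top}{\sqrt{s_k^\top y_k}},\qquad C_k\equiv(I-v_kv_k^\top)\bar M_k. \tag{3.2}$$

Note that $v_k^\top C_k=0$, $C_ks_k=0$ and $r_{k+1}^\top v_k=0$.

When $m=n$, both $M_k$ and $\bar M_k$ are singular. The formulas in [10] for $\phi>0$ involve $(\bar M_k^\top\bar M_k)^{-1}$, so they are then unavailable.

**Proposition 1** *Let $m=n$. The matrix $N_k$ is nonsingular if and only if $M_k$ has rank $n-1$ and its unit null vector $u_k$ satisfies $g_k^\top u_k\ne0$. In that case*

$$d_k=-\frac{\|r_k\|^2}{g_k^\top u_k}\,u_k. \tag{3.3}$$

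*Whether or not $N_k$ is singular, $\|B_k-G_*\|_*\ge1-\|g_k\|^2/\|r_k\|^2$.*

*Proof.* The two terms of $N_k$ in (3.1) have orthogonal ranges, so $\ker N_k=\ker M_k\cap g_k^\perp$. This gives the first assertion. The equation $N_kd=-r_k$ splits into $M_kd=0$ and $g_k^\top d=-\|r_k\|^2$, which gives (3.3). Finally, $N_k$ is square and $N_k^\top r_k=g_k$. Hence the least eigenvalue of $B_k$ is at most $\|g_k\|^2/\|r_k\|^2$. □

Thus, for $m=n$, condition (1.3) is empty when $\delta<1$ and $\varepsilon$ is small. Moreover $\|d_k\|\to\infty$ if $x_k\to x_*$, so unit steps cannot be used. For a special class of problems, no stepsize rule can help.

**Proposition 2** *Let $m=n$, let $r$ be differentiable on $\mathbf R^n$, and suppose that $\ell(x)=Z^\top r(x)$ is affine for some $Z\in\mathbf R^{n\times2}$. If $W_0=0$, then for any stepsizes, and as long as the iterations are defined, $\ell(x_k)$ is a multiple of $\ell(x_0)$. If also $\ell$ is onto $\mathbf R^2$ and $\ell(x_*)\ne0$, then for every $x_0$ outside one hyperplane the iterates stay bounded away from $x_*$.*

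*Proof.* Take $\zeta$ in the range of $Z$ with $\zeta^\top r_0=0$. The row $\zeta^\top J$ is constant. Suppose that $\zeta^\top r_k=0$ and $\zeta^\top W_k=0$. From $N_kd_k=-r_k$ we get $\zeta^\top Js_k=0$, so $\zeta^\top r_{k+1}=0$ and $P_{k+1}\zeta=\zeta$. It follows that $\zeta^\top\bar M_ks_k=0$, and hence $\zeta^\top W_{k+1}=0$. Induction proves the first assertion. The exceptional hyperplane is $\{x:\ell(x)\in\mathbf R\,\ell(x_*)\}$. □

The same proof works if $W_k$ is multiplied by a scalar at any stage. It therefore covers sizing and Gauss-Newton restarts. This conservation law is classical for damped Newton steps; related arguments appear in Wächter and Biegler [15] and, for Broyden's method, in Mannel [7].

**Example 1** Let $r(x)=\big(x^{(1)},\ 1+x^{(2)},\ 1-x^{(2)}+\frac12\|x\|^2\big)^\top$ on $\mathbf R^3$. Since $r^{(3)}\ge\frac12$, we have $G=J^\top J+r^{(3)}I\succeq\frac12I$, and the minimizer is $0$. With $W_0=0$, the method cannot converge to it unless $x_0^{(1)}=0$.

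Proposition 2 depends on exact linearity, which a small perturbation of $r$ destroys. The failure established in Section 5 survives perturbation.

## 4. Preliminaries

Let $n\ge3$, let $Y\subset\mathbf R^n$ have dimension $n-1$, and let $\mathcal Q$ be the space of homogeneous quadratic maps from $\mathbf R^n$ to $Y$. We write $q[\cdot,\cdot]$ for the symmetric bilinear map of $q$, and $\nu(q,u)=q(u)/\|q(u)\|$ when $q(u)\ne0$.

An orthonormal pair $(a,b)$ is a *cycle* of $q$ if $q(a)$ and $q(b)$ are nonzero and $\nu(q,a)=\nu(q,b)$. Call this common vector $v$, and put

$$T=\{a,b\}^\perp,\qquad V=Y\cap v^\perp.$$

Both spaces have dimension $n-2$. Let $L_a,L_b:T\to V$ be the restrictions to $T$ of the derivatives of $\nu(q,\cdot)$ at $a$ and $b$. For instance, $L_a\tau=2\Pi_Vq[a,\tau]/\|q(a)\|$. The cycle is *regular* if $L_a$ is invertible.

**Proposition 3** *The maps that have a regular cycle form an open dense subset of $\mathcal Q$.*

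*Proof.* Let $(a,b)$ be a regular cycle of $q$. For $q'$ near $q$, the implicit function theorem gives a small $\tau\in T$ with $\Pi_V\{\nu(q',a+\tau)-\nu(q',b)\}=0$. Unit vectors of $Y$ near $v$ are determined by their projections onto $V$. Hence $((a+\tau)/\|a+\tau\|,b)$ is a cycle of $q'$, and it is regular by continuity. This proves openness.

For density we may assume $q(u)\ne0$ for some unit vector $u$. The linear map $q[u,\cdot]:\mathbf R^n\to Y$ has a unit null vector $u'$, and $u'\ne\pm u$. The vectors $u\pm u'$ are nonzero and orthogonal, and $q(u+u')=q(u-u')$. Normalize them to $a$ and $b$. Either $(a,b)$ is a cycle, or $q(a)=q(b)=0$. In the latter case it becomes a cycle when we add $x\mapsto\|x\|^2y$ with a small nonzero $y\in Y$.

Now choose an isomorphism $K:T\to V$ and add the map $x\mapsto t(a^\top x)K\Pi_Tx$. This leaves $q(a)$ and $q(b)$ unchanged and adds $tK/\|q(a)\|$ to $L_a$. The result is invertible for all but finitely many $t$. □

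We will also use a simple perturbation fact. If $A^\circ$ has rank $n-1$, then every *singular* $n\times n$ matrix $A$ near $A^\circ$ has rank $n-1$, with its nonzero singular values bounded away from zero. Hence

$$\operatorname{dist}(c,\ker A)=O(\|Ac\|)\qquad\text{for all }c\in\mathbf R^n. \tag{4.1}$$

## 5. Convergence of the SZ Method to Nonstationary Points

We prove two lemmas and then the two main theorems. Write $s_k=t_ku_k$ with $\|u_k\|=1$, where $t_k$ may have either sign, and define $p_k$, $\beta_k$ and $\sigma_k$ by

$$p_k=g_k^\top u_k,\qquad g_{k+1}^\top u_k=\beta_kp_k,\qquad \sigma_k=\operatorname{sign}t_k=-\operatorname{sign}p_k.$$

A $\beta$-admissible step has $|\beta_k|\le\beta$. The first lemma holds for all $m\ge n$.

**Lemma 1** *Let $x_0$ be sufficiently close to $0$, and use $\beta$-admissible stepsizes. Then the iterates remain in $\mathcal D$, with $\|x_j\|\le2\|x_i\|$ for $i\le j$. If $g_k\ne0$ and $N_k$ has full column rank, an admissible stepsize exists, and every such stepsize gives*

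$$\tfrac12(1-\beta)|p_k|\le|t_k|\le4|p_k|, \tag{5.1}$$

$$y_k/t_k=G_iu_k+O_r(|t_k|)\ \ (i=k,k+1),\qquad g_{k+1}-g_k=y_k+O_r(t_k^2), \tag{5.2}$$

$$s_k^\top y_k>0,\qquad h_k\equiv\sigma_ky_k/\sqrt{s_k^\top y_k}=u_k+O_r(\|x_k\|), \tag{5.3}$$

$$\bar M_k=M_k+O_r\big((1+\|M_k\|)|t_k|\big). \tag{5.4}$$

*If $m=n$, then also*

$$\bar M_ks_k=t_k^2\{q_{x_k}(u_k)+O_r(|t_k|)\}. \tag{5.5}$$

*Proof.* By (2.2), a path from $x_0$ on which $f\le f(x_0)$ cannot reach the boundary of $\mathcal D$. This gives the assertions on the iterates. It also shows that $f$ has a minimizer inside $\mathcal D$ on each descent ray, and this point is admissible. The mean value theorem gives $(\beta_k-1)p_k=t_ku_k^\top G(\tilde x)u_k$ for some $\tilde x\in\mathcal D$, which proves (5.1).

Next,

$$y_k=J_{k+1}^\top J_{k+1}s_k+(J_{k+1}-J_k)^\top r_{k+1}-\frac{g_{k+1}^\top s_k}{\|r_{k+1}\|^2}g_{k+1}.$$

The first two terms equal $G_{k+1}s_k+O_r(t_k^2)$, and $g_{k+1}^\top s_k=\beta_kp_kt_k=O_r(t_k^2)$ by (5.1). This proves (5.2). Relation (5.3) follows because $G_k=I+O_r(\|x_k\|)$ and $|t_k|\le3\|x_k\|$. The identity

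$$\bar M_k=P_{k+1}N_k+P_{k+1}(J_{k+1}-J_k)$$

gives (5.4).

If $m=n$, then $M_ku_k=0$ by Proposition 1, so

$$P_{k+1}N_ku_k=\frac{p_k}{\|r_k\|^2}P_{k+1}(r_k-r_{k+1})=O_r(t_k^2).$$

Since $(J_{k+1}-J_k)u_k=t_kr''(x_k)[u_k,u_k]+O_r(t_k^2)$, we obtain (5.5). □

For the rest of this section let $m=n\ge3$. We now describe the iteration near a cycle. Fix the following data:

- a map $q^\circ\in\mathcal Q$ and a regular cycle $(a,b)$ of it, with $v,T,V,L_a,L_b$ as in Section 4;
- a unit vector $e\in V$;
- an isomorphism $K:T\to V$.

We regard $K$ as an $n\times n$ matrix with $Ka=Kb=0$, while $K^{-1}$ denotes its inverse from $V$ to $T$. Put

$$(c_k,D_k)=(a,L_aK^{-1})\ \text{ for even }k,\qquad (c_k,D_k)=(b,L_bK^{-1})\ \text{ for odd }k.$$

For small $\mu>0$, let $a_\mu$ be the normalization of $a+\mu L_a^{-1}e$. Then $a_\mu\perp b$ and

$$v_\mu\equiv\nu(q^\circ,a_\mu)=v+\mu e+O(\mu^2).$$

Let $U_\mu$ and $\tilde U_\mu$ be the plane rotations that take $a$ to $a_\mu$ and $v$ to $v_\mu$, respectively. The matrix $A_\mu=\tilde U_\mu(K+vb^\top)U_\mu^\top$ has range $Y$ and satisfies

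$$A_\mu=K+vb^\top+O(\mu),\qquad A_\mu a_\mu=0,\qquad A_\mu b=v_\mu. \tag{5.6}$$

Whenever $M_k$ has rank $n-1$, we take $u_k$ to be its unit null vector with $c_k^\top u_k\ge0$. Thus $u_k$ and $p_k$ are known before step $k$ is taken. We use the scaled variables

$$\varepsilon=\|x_0\|,\qquad z=\frac{x_0}{\varepsilon},\qquad \pi_k=\frac{p_k}{\varepsilon\mu},\qquad w_k=\frac{(-1)^k}{\mu}\Pi_V(v_k-v_{k-1}).$$

**Lemma 2** *Fix the above data, $R\ge1$ and $\chi>0$. For every sufficiently small $\mu>0$, and every problem with $\|q_*-q^\circ\|<\mu^2$, there is $\varepsilon_0>0$ such that the following statements hold whenever $0<\varepsilon<\varepsilon_0$, $\|M_0-A_\mu\|<\mu^2$, and the stepsizes are $\frac12$-admissible.*

*(i) $M_0$ has rank $n-1$ and $|\pi_0-z^\top a_\mu/\mu|\le\chi$. If $\pi_0\ne0$, then iteration $0$ is defined, $M_1$ has rank $n-1$, and $|\pi_1-z^\top b/\mu|\le\chi$. If also $\pi_1\ne0$, then iteration $1$ is defined and $\|w_1-e\|\le\chi$.*

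*(ii) Suppose that $k\ge1$, that iterations $0,\dots,k$ are defined, and that*

$$\sum_{j=1}^k\|w_j\|\le R,\qquad \mu(|\pi_{j-1}|+|\pi_j|)\le R\|w_j\|\quad(1\le j\le k). \tag{5.7}$$

*Then $M_{k+1}$ has rank $n-1$ and*

$$\big|\pi_{k+1}-\beta_{k-1}\pi_{k-1}-(-1)^k\sigma_{k-1}z^\top K^{-1}w_k\big|\le\chi\|w_k\|. \tag{5.8}$$

*If $\pi_{k+1}\ne0$, then iteration $k+1$ is defined and*

$$\|w_{k+1}-(I-\sigma_{k-1}D_{k-1})w_k\|\le\chi\|w_k\|. \tag{5.9}$$

*(iii) If the hypotheses of (ii) hold for all $k$, then $x_k$ converges to a point $x_\infty$ with $\|x_\infty-\Pi_Tx_0\|\le\chi\varepsilon$.*

*Proof.* In this proof, constants in $O(\cdot)$ depend only on the fixed data and $R$. We choose $\varepsilon_0$ last, so that each of the finitely many kinds of $O_r(\varepsilon)$ terms below is $O(\mu^2)$. In particular,

$$q_{x_j}=q^\circ+O(\mu^2),\qquad h_j=u_j+O(\mu^2),\qquad g_j=x_j+O(\mu^2\varepsilon).$$

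Suppose that $M_j$ has rank $n-1$, $u_j=c_j+O(\sqrt\mu)$ and $p_j\ne0$. Then $q_{x_j}(u_j)$ is bounded away from zero. By Proposition 1, Lemma 1 and (3.2), iteration $j$ is defined and

$$v_j=\nu(q_{x_j},u_j)+O_r(|t_j|),\qquad M_{j+1}=C_j+\sigma_jv_jh_j^\top. \tag{5.10}$$

If in addition $C_j=K+O(\sqrt\mu)$, then the singular matrix $M_{j+1}$ equals $K+\sigma_jvc_j^\top+O(\sqrt\mu)$. The kernel of $K\pm vc_j^\top$ is spanned by $c_{j+1}$. Hence (4.1) gives

$$\operatorname{rank}M_{j+1}=n-1,\qquad u_{j+1}=c_{j+1}+O(\sqrt\mu). \tag{5.11}$$

*Proof of (i).* By (4.1) and (5.6), $M_0$ has rank $n-1$ and $u_0=a_\mu+O(\mu^2)$. Hence $p_0=\varepsilon\{z^\top a_\mu+O(\mu^2)\}$.

If $p_0\ne0$, then $v_0=v_\mu+O(\mu^2)$, $C_0=K+O(\mu)$, and

$$M_1=(I-v_\mu v_\mu^\top)A_\mu+\sigma_0v_\mu a_\mu^\top+O(\mu^2).$$

Thus $M_1b=O(\mu^2)$, and so $u_1=b+O(\mu^2)$. Since $g_1=x_0+t_0u_0+O(\mu^2\varepsilon)$ and $|t_0|\le3\varepsilon$, we get $p_1=\varepsilon\{z^\top b+O(\mu^2)\}$.

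If $p_1\ne0$, then $v_1=v+O(\mu^2)$, and therefore $w_1=e+O(\mu)$. This proves (i).

*Proof of (ii).* Put $\theta_j=\mu^{3/2}\|w_j\|$. By (5.1) and (5.7),

$$|t_{j-1}|+|t_j|\le4R\varepsilon\|w_j\|\qquad(1\le j\le k). \tag{5.12}$$

Every term $O_r(|t_{j-1}|+|t_j|)$ is therefore $O(\theta_j)$. We first show by induction that

$$\|C_{j-1}-K\|+\|u_{j-1}-c_{j-1}\|+\|u_j-c_j\|\le\sqrt\mu\qquad(1\le j\le k+1). \tag{5.13}$$

For $j=1$ the left side is $O(\mu)$. Assume (5.13) up to some $j\le k$, and put $\Delta v=v_j-v_{j-1}$.

By (5.10), both $v_{j-1}$ and $v_j$ equal $v+O(\sqrt\mu)$. We have

$$(v_j+v_{j-1})^\top\Delta v=0,\qquad r_j^\top\Delta v=(r_j-r_{j+1})^\top v_j=O_r(|t_j|).$$

Thus the components of $\Delta v$ along $v$ and $\hat r$ are $O(\sqrt\mu\|\Delta v\|+\theta_j)$. It follows that

$$\Delta v=(-1)^j\mu w_j+O(\theta_j). \tag{5.14}$$

By (5.4) and (5.10),

$$C_j=(I-v_jv_j^\top)(C_{j-1}+\sigma_{j-1}v_{j-1}h_{j-1}^\top)+O(\theta_j).$$

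We use the identities

$$v_j^\top C_{j-1}=\Delta v^\top C_{j-1},\qquad C_{j-1}u_{j-1}=0,\qquad (I-v_jv_j^\top)v_{j-1}=-\Delta v+\tfrac12\|\Delta v\|^2v_j.$$

They give

$$C_j-C_{j-1}=O(\mu\|w_j\|),\qquad C_ju_{j-1}=-\sigma_{j-1}\Delta v+O(\theta_j). \tag{5.15}$$

In particular, (5.11) applies.

Because $v_j^\top C_j=0$, the equation $M_{j+1}u_{j+1}=0$ splits into $C_ju_{j+1}=0$ and $y_j^\top u_{j+1}=0$. Likewise $y_{j-1}^\top u_j=0$. By (5.2) and the symmetry of $G_j$,

$$u_{j-1}^\top y_j/t_j=u_j^\top y_{j-1}/t_{j-1}+O(\theta_j)=O(\theta_j).$$

Hence $\Delta u=u_{j+1}-u_{j-1}$ satisfies

$$C_j\Delta u=\sigma_{j-1}\Delta v+O(\theta_j),\qquad h_j^\top\Delta u=O(\theta_j),\qquad (u_{j+1}+u_{j-1})^\top\Delta u=0.$$

The coefficients of this system differ by $O(\sqrt\mu)$ from $K$, $c_j^\top$ and $2c_{j-1}^\top$, which together define an injective linear map. With (5.14), this yields

$$u_{j+1}-u_{j-1}=(-1)^j\sigma_{j-1}\mu K^{-1}w_j+O(\theta_j). \tag{5.16}$$

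Now sum the increments in (5.15) and (5.16) and use $\sum\|w_i\|\le R$. The left side of (5.13) for $j+1$ is then $O(\mu)$, with a constant independent of $j$. This is at most $\sqrt\mu$ for small $\mu$, so the induction is complete.

We next prove (5.8). Since $y_k^\top u_{k+1}=0$, relation (5.2) gives

$$p_{k+1}=g_k^\top u_{k+1}+O_r(t_k^2)=\beta_{k-1}p_{k-1}+g_k^\top(u_{k+1}-u_{k-1})+O(\varepsilon\theta_k).$$

By (5.12) and (5.13),

$$\Pi_T(x_k-x_0)=\sum_{j<k}t_j\Pi_Tu_j=O(\sqrt\mu\,\varepsilon). \tag{5.17}$$

Thus $\Pi_Tg_k=\varepsilon\Pi_Tz+O(\sqrt\mu\,\varepsilon)$, while $\|g_k\|\le4\varepsilon$. Substitute (5.16), whose main term lies in $T$, and divide by $\varepsilon\mu$. We obtain (5.8) with error $O(\sqrt\mu\|w_k\|)$.

If $p_{k+1}\ne0$, then iteration $k+1$ is defined, and $|t_{k+1}|=O(\varepsilon\|w_k\|)$ by (5.1), (5.7) and (5.8). From (5.10),

$$v_{k+1}-v_{k-1}=\nu(q_{x_k},u_{k+1})-\nu(q_{x_k},u_{k-1})+O(\theta_k).$$

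On the segment from $u_{k-1}$ to $u_{k+1}$, the derivative of $\nu(q_{x_k},\cdot)$ differs by $O(\sqrt\mu)$ from that of $\nu(q^\circ,\cdot)$ at $c_{k-1}$. Therefore (5.16) gives

$$v_{k+1}-v_{k-1}=(-1)^k\sigma_{k-1}\mu D_{k-1}w_k+O(\theta_k).$$

The projection of the left side onto $V$ is $(-1)^k\mu(w_k-w_{k+1})$. This proves (5.9).

*Proof of (iii).* By (5.7) and (5.12), $\sum|t_j|<\infty$. Hence $x_k$ converges and $p_k\to0$. With (5.13), the latter shows that $a^\top x_\infty$ and $b^\top x_\infty$ are $O(\sqrt\mu\,\varepsilon)$. Combining this with (5.17) finishes the proof. □

In (5.8) the signs $\sigma_k$ are driven by $w_k$, and in (5.9) the size of $w_k$ is driven by the signs. The two theorems show that this feedback can make $w_k$ decay geometrically. The first applies to a generic problem, by Proposition 3.

**Theorem 1** *Let $m=n\ge3$, let (A1)–(A3) hold, and suppose that $q_*$ has a regular cycle. Let $0\le\beta<1/2$ and $0<\omega<1$. Then there exist a nonempty open subset $\mathcal Z$ of the unit sphere, a matrix $W^\circ$ with $W^{\circ\top}r_*=0$, and $\varepsilon_0,\delta_0>0$ with the following property. If*

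$$0<\|x_0\|<\varepsilon_0,\qquad x_0/\|x_0\|\in\mathcal Z,\qquad \|W_0-W^\circ\|<\delta_0,\qquad W_0^\top r_0=0, \tag{5.18}$$

*then, for every choice of $\beta$-admissible stepsizes, all iterations of the SZ method are defined and $x_k$ converges to a point $x_\infty$ with*

$$\|x_\infty-x_0\|\le\omega\|x_0\|,\qquad g(x_\infty)\ne0.$$

The matrix $W_0=P_0W^\circ$ satisfies the last two conditions in (5.18) when $x_0$ is small, so such initial data exist.

*Proof.* Take $q^\circ=q_*$ and any unit vector $e\in V$. On $V$, put $\Lambda=2I-ee^\top$ and $F=L_bL_a^{-1}\Lambda$. For small $\eta>0$ choose $K=\eta^{-1}\Lambda^{-1}L_a$. Then $D_k=\eta\Lambda$ for even $k$ and $D_k=\eta F$ for odd $k$. In this proof, constants in $O(\cdot)$ depend only on $F$, and $\eta$ is chosen small in terms of $F$, $\beta$ and $\omega$.

Put $\kappa=1/\|K^\top e\|$ and $z^\circ=\kappa K^\top e$. Then $z^\circ$ is a unit vector in $T$, and $z^{\circ\top}K^{-1}w=\kappa e^\top w$ for $w\in V$. Apply Lemma 2 with

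$$R=8/\eta,\qquad \chi=\min(\eta^2,\eta\kappa),$$

taking $\mu$ so small that also $\sqrt\mu\|K^{-1}\|\le\eta\kappa$, $5\mu\kappa\le R$ and $\chi+\sqrt\mu\le\omega$. Let $\mathcal Z$ consist of the unit vectors $z$ with

$$\|z-z^\circ\|<\sqrt\mu,\qquad |z^\top a_\mu/\mu+\kappa|<\chi,\qquad |z^\top b/\mu+\kappa|<\chi.$$

For small $\mu$ this set contains $\sqrt{1-2\kappa^2\mu^2}\,U_\mu z^\circ-\kappa\mu(a_\mu+b)$. Put $W^\circ=A_\mu-J_*$ and $\delta_0=\mu^2/2$. We have $M_0=P_0J_0+W_0$, and $P_0J_0\to J_*$ as $x_0\to0$. Hence (5.18) implies the hypotheses of Lemma 2 when $\varepsilon_0$ is small.

Write $\xi_j=e^\top w_j$ and $\xi_0=\xi_1$. Define reference signs by

$$\bar\sigma_0=\bar\sigma_1=1,\qquad \bar\sigma_{j+1}=(-1)^{j+1}\bar\sigma_{j-1}.$$

They equal $1$ at even indices and alternate along the odd indices. We prove the following statement by induction on $k\ge1$.

$(\mathrm H)_k$: Iterations $0,\dots,k$ are defined; $\sigma_j=\bar\sigma_j$ and $|\pi_j|\le2\kappa\xi_j$ for $0\le j\le k$; and (5.9) holds at the indices $1,\dots,k-1$.

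By Lemma 2(i), both $\pi_0$ and $\pi_1$ lie within $2\eta\kappa$ of $-\kappa$, and $\|w_1-e\|\le\eta^2$. This gives $(\mathrm H)_1$.

Assume $(\mathrm H)_k$. By (5.9), each step changes $w_j$ by $O(\eta\|w_j\|)$. Over four consecutive steps, the two first-order terms containing $F$ have opposite signs and cancel. Hence, for $j+4\le k$,

$$w_{j+4}=(I-2\eta\Lambda)w_j+O(\eta^2\|w_j\|).$$

The map $I-2\eta\Lambda$ multiplies $e$ by $1-2\eta$ and its orthogonal complement by $1-4\eta$. Thus $\|w_j-\xi_je\|\le\xi_j$ implies

$$\|w_{j+4}-\xi_{j+4}e\|\le(1-3\eta)\xi_j\le\xi_{j+4}\le(1-\eta)\xi_j.$$

Apply this for $j=1,5,9,\dots$, and use the one-step bound at the intermediate indices. For $1\le j\le k$ we obtain

$$0<\|w_j\|\le2\xi_j,\qquad \xi_j=(1+O(\eta))\xi_{j-1},\qquad \|w_j\|\le2(1-\eta)^{\lfloor(j-1)/4\rfloor}. \tag{5.19}$$

Consequently $\sum_{j\le k}\|w_j\|\le R$ and $\mu(|\pi_{j-1}|+|\pi_j|)\le5\mu\kappa\xi_j\le R\|w_j\|$. So (5.7) holds.

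Now (5.8), the bound $|\pi_{k-1}|\le2\kappa\xi_{k-1}$ and the choice of $\mathcal Z$ give

$$|\pi_{k+1}-(-1)^k\bar\sigma_{k-1}\kappa\xi_k|\le(2\beta+O(\eta))\kappa\xi_k.$$

Since $2\beta<1$, it follows that $\pi_{k+1}\ne0$ and $\sigma_{k+1}=-\operatorname{sign}\pi_{k+1}=\bar\sigma_{k+1}$. Iteration $k+1$ is therefore defined, and (5.9) holds at index $k$. In particular $\xi_{k+1}=(1+O(\eta))\xi_k$, so

$$|\pi_{k+1}|\le(1+2\beta+O(\eta))\kappa\xi_{k+1}\le2\kappa\xi_{k+1}.$$

This proves $(\mathrm H)_{k+1}$.

Finally, $\|z-\Pi_Tz\|\le\|z-z^\circ\|<\sqrt\mu$. Lemma 2(iii) gives $\|x_\infty-x_0\|\le(\chi+\sqrt\mu)\varepsilon\le\omega\varepsilon$. Thus $x_\infty\in\mathcal D\setminus\{0\}$, and $g(x_\infty)\ne0$ by (2.2). □

In Theorem 1 the initial matrix is chosen for the problem, and the set $\mathcal Z$ is small. The next theorem removes both restrictions on an open set of problems, by making every sign pattern that can arise attracting.

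**Theorem 2** *Let $n\ge3$ and $0<\omega<1$. There exist $\beta>0$ and a nonempty open set $\mathcal U$, in the space of polynomial maps $r:\mathbf R^n\to\mathbf R^n$ of degree at most two, such that every $r\in\mathcal U$ has the following properties.*

*(a) The function $f$ is strongly convex on $\mathbf R^n$. At its minimizer, $r_*\ne0$, $\operatorname{rank}J_*=n-1$ and $\|J_*^\top J_*-G_*\|_*<1+\omega$.*

*(b) For every sufficiently small $\varepsilon_1>0$, the ellipsoid $\|G_*^{1/2}(x-x_*)\|<\varepsilon_1$ contains a set of starting points, of relative volume at least $1-\omega$, with the following property. For $W_0=0$ and every choice of $\beta$-admissible stepsizes, in particular for exact searches, all iterations of the SZ method are defined and $x_k$ converges to a nonstationary point.*

*Proof.* Choose orthonormal vectors $a,b$ and a unit vector $v\in Y$. With $T$ and $V$ as before, choose an isometry $K:T\to V$ and a unit vector $e\in V$. Put

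$$z^\circ=K^{-1}e,\qquad D=I-\tfrac1{10}ee^\top\ \text{ on }V,\qquad q^\circ(u)=\|u\|^2v+\{(a+b)^\top u\}\,DKu.$$

Then $(a,b)$ is a regular cycle of $q^\circ$ with $L_a=L_b=DK$, so $D_k=D$ for all $k$. Choose $\gamma\in(0,1)$ such that the unit vectors $z$ with

$$\min\{|z^\top a|,\ |z^\top b|,\ |z^\top z^\circ|\}\ge\gamma \tag{5.20}$$

fill at least the fraction $1-\omega$ of the sphere. Apply Lemma 2 with $R=500$ and $\chi=\gamma/200$, taking $\mu$ small and in particular $\mu R\le\chi$. Put $\beta=\mu^2$.

*The problems.* Since $K$ is an isometry, $A_\mu^\top A_\mu=I-a_\mu a_\mu^\top$. Let $A=(1-\mu^2/2)A_\mu$. Then $S=I-A^\top A$ is positive definite. For $\rho>0$ define

$$r^\circ(x)=Ax+\tfrac12q^\circ(x)+\Big(\rho+\frac{x^\top Sx}{2\rho}\Big)\hat r.$$

Its objective is

$$f(x)=\tfrac12\rho^2+\tfrac12\|x\|^2+\tfrac12(Ax)^\top q^\circ(x)+\tfrac18\|q^\circ(x)\|^2+\frac{(x^\top Sx)^2}{8\rho^2}.$$

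This problem is normalized, with $J_*=A$ and $q_*=q^\circ$. For a constant $C$ independent of $\rho$,

$$G(x)\succeq\Big(1-C\|x\|-C\|x\|^2+\frac{\lambda_{\min}(S)^2}{2\rho^2}\|x\|^2\Big)I.$$

Fix $\rho$ so small that $G(x)\succeq\frac12(1+\|x\|^2)I$ everywhere.

A sufficiently small change in the coefficients of $r^\circ$ changes $G(x)$ by at most $\frac14(1+\|x\|^2)$ in norm, so it preserves strong convexity. The minimizer and the normalizing transformations can be taken to depend continuously on the coefficients. Hence there is an open neighborhood $\mathcal U$ of $r^\circ$ whose members, after normalization, satisfy

$$\|q_*-q^\circ\|<\mu^2,\qquad \|J_*-A_\mu\|<\mu^2.$$

Since $J_*$ is singular and $\|A_\mu^\top A_\mu-I\|_F=1$, this proves (a) for small $\mu$. For $W_0=0$ we have $M_0=P_0J_0\to J_*$ as $x_0\to0$, so Lemma 2 applies.

*The iterates.* Let $z$ satisfy (5.20). For small $\mu$, Lemma 2(i) gives $\pi_0\ne0$, $\pi_1\ne0$ and $\|w_1-e\|\le\chi$. Define

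$$\bar\sigma_0=\sigma_0,\qquad\bar\sigma_1=\sigma_1,\qquad \bar\sigma_{j+1}=(-1)^{j+1}\operatorname{sign}(z^\top z^\circ)\,\bar\sigma_{j-1}.$$

These signs alternate along one of the two parity classes. Any four consecutive ones therefore include $+1$. Write

$$\xi_j=e^\top w_j,\qquad \xi_{-1}=\xi_0=\xi_1,\qquad \psi_j=\|w_j-\xi_je\|/\xi_j.$$

We prove the following statement by induction on $k$. It holds for $k=1$ by Lemma 2(i).

$(\mathrm H')_k$: Iterations $0,\dots,k$ are defined; $\sigma_j=\bar\sigma_j$ and $\mu|\pi_j|\le3\xi_{j-1}$ for $0\le j\le k$; and (5.9) holds at the indices $1,\dots,k-1$.

Assume $(\mathrm H')_k$, and let $1\le j<k$. If $\xi_j>0$ and $\psi_j\le40\chi$, then $\|w_j\|\le2\xi_j$, and the error in (5.9) is at most $2\chi\xi_j\le0.01\xi_j$. Since $I-D=0.1ee^\top$ and $I+D=2I-0.1ee^\top$, we get

$$\begin{aligned}
\bar\sigma_{j-1}=+1:&\qquad 0.09\le\xi_{j+1}/\xi_j\le0.11,\qquad \psi_{j+1}\le25\chi,\\
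\bar\sigma_{j-1}=-1:&\qquad 1.89\le\xi_{j+1}/\xi_j\le1.91,\qquad \psi_{j+1}\le1.1(\psi_j+\chi).
\end{aligned}$$

Initially $\psi_1\le25\chi$, and the second case occurs at most three times in succession. Thus $\xi_j>0$ and $\psi_j\le40\chi$ for all $j\le k$.

Any four consecutive steps multiply $\xi_j$ by at most $0.11\cdot1.91^3<0.77$. Hence

$$\sum_{j\le k}\|w_j\|\le\frac{2(1+2+4+8)\xi_1}{0.23}\le R.$$

Also, for $1\le j\le k$,

$$\mu(|\pi_{j-1}|+|\pi_j|)\le3(0.09^{-2}+0.09^{-1})\xi_j\le R\|w_j\|.$$

So (5.7) holds. In particular, $|\beta_{k-1}\pi_{k-1}|\le\mu R\|w_k\|\le\chi\|w_k\|$. Now (5.8) gives

$$|\pi_{k+1}-(-1)^k\bar\sigma_{k-1}(z^\top z^\circ)\xi_k|\le\psi_k\xi_k+2\chi\|w_k\|\le44\chi\xi_k<\gamma\xi_k.$$

By (5.20), $\pi_{k+1}\ne0$, $\sigma_{k+1}=\bar\sigma_{k+1}$ and $|\pi_{k+1}|\le2\xi_k$. With the last part of Lemma 2(ii), this proves $(\mathrm H')_{k+1}$.

Lemma 2(iii) now shows that $x_k\to x_\infty$ with $\|x_\infty\|\ge(\gamma-\chi)\varepsilon>0$. Since (5.20) restricts only the direction of $x_0$, assertion (b) follows. □

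## 6. Sharpness of the Results

The failure requires a nearly singular initial matrix, which Proposition 1 makes unavoidable when $m=n$. The next proposition proves this. Its proof is a standard bounded deterioration argument in the manner of [1], [5] and [10].

**Proposition 4** *Let (A1)–(A3) hold, $\lambda\ge1$ and $0\le\beta<1$. If $x_0$ is sufficiently close to $0$ and $\lambda^{-1}I\preceq B_0\preceq\lambda I$, then the SZ method with $\beta$-admissible stepsizes either stops at $0$, or all its iterations are defined and it converges r-linearly to $0$. With exact searches the convergence is q-superlinear.*

*Proof.* Here the constants may also depend on $\lambda$. Suppose that $g_j\ne0$ and that the eigenvalues of $B_j$ lie in $[(2\lambda)^{-1},2\lambda]$ for $j\le k$. Then $|p_j|\ge\|g_j\|/(4\lambda^2)$. By the trapezoidal rule and (5.1),

$$f_{j+1}-f_j=\tfrac12(1+\beta_j)p_jt_j+O_r(|t_j|^3)\le-\tfrac18(1-\beta)^2p_j^2.$$

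With (2.2), this gives $\|x_j\|\le2\varrho^j\|x_0\|$ for $j\le k+1$, where $\varrho<1$ depends only on $\lambda$ and $\beta$.

By (3.1) and (5.4), $\bar M_j^\top\bar M_j=B_j+O_r(\|x_j\|)$. Hence iteration $j$ is defined, and (3.2) and (5.3) give

$$B_{j+1}=B_j-\frac{B_ju_ju_j^\top B_j}{u_j^\top B_ju_j}+u_ju_j^\top+O_r(\|x_j\|).$$

By the inverse BFGS formula, $E_j=B_j^{-1}-I$ satisfies

$$E_{j+1}=(I-u_ju_j^\top)E_j(I-u_ju_j^\top)+O_r(\|x_j\|). \tag{6.1}$$

An interval that contains $0$ and the eigenvalues of $E_j$ also contains those of the first term on the right. Thus the eigenvalues of $B_{k+1}^{-1}$ lie within $O_r(\sum_{j\le k}\|x_j\|)=O_r(\|x_0\|)$ of $[\lambda^{-1},\lambda]$. For small $x_0$ this closes the induction and proves r-linear convergence.

Next, (6.1) implies

$$\|E_{j+1}\|_F^2\le\|E_j\|_F^2-\|E_ju_j\|^2+O_r(\|x_j\|),$$

so $E_ju_j\to0$. Hence $g_j+d_j=B_jE_jd_j=o(\|x_j\|)$, and so $x_j+d_j=o(\|x_j\|)$. For an exact search and large $j$, we have $f_{j+1}\le f(x_j+d_j)$. Then $\|x_{j+1}\|\le2\|x_j+d_j\|$ by (2.2). □

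**Corollary 1** *Let $m\ge n\ge3$, and consider the SZ method with exact searches.*

*(a) If $0<\delta<1$, then for every problem satisfying (A1)–(A3) there is $\varepsilon>0$ such that (1.3) implies finite or q-superlinear convergence to $x_*$. For $m=n$ this statement is vacuous.*

*(b) If $\delta>1$, there is a problem with residuals of degree at most two and strongly convex objective, satisfying (A1)–(A3), such that for every $\varepsilon>0$ some initial data satisfying (1.3), with $W_0=0$, lead to a nonstationary limit.*

*Proof.* Part (a) is Proposition 4 with $\lambda=1/(1-\delta)$. For (b), apply Theorem 2 with $\omega<\min(1,\delta-1)$ and append $m-n$ residuals that vanish identically. With $W_0=0$ the additional rows of $W_k$ remain zero, so the iterates are unchanged. □

**Remark 1** Proposition 4 also gives a simple remedy. Suppose $m=n$ and $\operatorname{rank}J_*=n-1$, as in Theorem 2 and Example 1. Append one zero residual, and let $W_0$ be zero except for a last row $\zeta^\top$ that is not orthogonal to $\ker J_*$. The objective is unchanged, $W_0^\top r_0=0$, and $B_0=J_0^\top J_0+\zeta\zeta^\top$ is uniformly positive definite near $x_*$. Local q-superlinear convergence with exact searches is thereby restored. Almost every fixed $\zeta$ will do.

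Finally, for exact searches the restriction $n\ge3$ in Theorems 1 and 2 cannot be relaxed to $n=2$.

**Proposition 5** *Let $m=n=2$, let (A1)–(A3) hold, and use exact searches. If $x_0$ is sufficiently close to $0$ and all iterations are defined, then $\|x_{k+2}\|=O_r(\|x_k\|\|x_{k+1}\|)$, whatever $W_0$ is. In particular, $x_k\to0$ q-superlinearly.*

*Proof.* The range of $\bar M_k$ is the line $r_{k+1}^\perp$, which is spanned by $v_k$. Hence $C_k=0$ and $u_{k+1}\perp h_k$. The search line through $x_{k+1}$ therefore has distance $|h_k^\top x_{k+1}|/\|h_k\|$ from $0$. We have $u_k^\top g_{k+1}=0$ and $g_{k+1}=x_{k+1}+O_r(\|x_{k+1}\|^2)$. By (5.3), the distance is $O_r(\|x_k\|\|x_{k+1}\|)$. By (2.2), $\|x_{k+2}\|$ is at most twice this distance. □

## 7. Concluding Remarks

We have shown that the local convergence theory of the Sheng-Zou method for nonzero residual problems does not extend to square problems in three or more variables, even with exact line searches. In the runs of Theorems 1 and 2, every $B_k$ is positive definite, the matrices remain bounded, and the objective decreases at each step. Nevertheless the limit is not stationary. When $J_*$ has rank $n-1$, one extra row in $W_k$ removes the difficulty.

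Some questions remain. Theorem 1 uses an initial matrix adapted to the problem, and Theorem 2 treats $W_0=0$ on an open set of problems. We have not determined what happens with $W_0=0$ on a generic square problem. For $\beta\ge1/2$, our results show that some admissible stepsizes fail, but not that all do. The endpoint $\delta=1$ in Corollary 1 is also left undecided.
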